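\documentclass[a4paper,12pt,notitlepage]{article}
\usepackage[T1]{fontenc}
\usepackage[english]{babel}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage[margin=2.6cm]{geometry}

\numberwithin{equation}{section}
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem*{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\norm}[1]{\|#1\|}

\begin{document}

\begin{center}
{\large\bf A SHORT EXISTENCE PROOF FOR A REACTION-DIFFUSION\\[2pt]
SYSTEM WITH MULTIVALUED FEEDBACK}\\[6pt]
\textit{(Claude. Autonomous unpublished manuscript)}
\end{center}
\vspace{0.5cm}

\noindent\textbf{Abstract.}
A semilinear heat equation, coupled through finitely many point measurements
with ordinary differential inclusions, is considered. The feedback is bounded and
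upper semicontinuous with closed intervals as values, and the reaction term is
locally Lipschitz with a one-sided growth bound. The existence theorem of Dudziuk
and Niezg\'odka for this system is proved by sampling the feedback and letting the
sampling period tend to zero. Only the contraction principle, real analysis and
classical facts on the linear heat equation are used. The theorem is obtained
under its original assumptions, after correction of one misprinted constant.
An example shows that a correction is necessary.

{\renewcommand{\thefootnote}{}
\footnotetext{\textit{AMS Subject Classification:} 35Q93, 35K57, 34A60.}}

\section{Introduction}

The subject of this paper is a reaction-diffusion process steered by $m$ devices,
which respond to the values of the state at $n$ points $x_1^*,\dots,x_n^*$ of a
domain $\Omega\subset\R^d$. Dudziuk and Niezg\'odka \cite{dn} describe it by the system
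\begin{equation}\label{main}
\left\{\begin{array}{ll}
u_t-\Delta u=f(u)+g(x,t;\kappa(t)) & \text{on } Q_T=\Omega\times(0,T),\\[2pt]
\beta_j\dot\kappa_j(t)+\kappa_j(t)\in W_j\bigl(t,u(x_1^*,t),\dots,u(x_n^*,t)\bigr)
 & \text{on } (0,T),\\[2pt]
\partial u/\partial n=0 & \text{on } \partial\Omega\times(0,T),\\[2pt]
u(\cdot,0)=u_0,\qquad \kappa_j(0)=a_j,
\end{array}\right.
\end{equation}
where $j=1,\dots,m$. One looks for the state $u$ and the control
$\kappa=(\kappa_1,\dots,\kappa_m)$. The functions $f:\R\to\R$,
$g:Q_T\times\R^m\to\R$ and the multivalued laws $W_j$ are given. Typical
choices are the Allen-Cahn term $f(s)=s-s^3$ and a convexified relay for $W_j$.
Our aim is a simpler proof of the existence theorem \cite[Theorem~2.1]{dn}.

Thermostat control of parabolic equations goes back to Glashoff and Sprekels
\cite{gs}. Hoffmann, Niezg\'odka and Sprekels \cite{hns} treated the Stefan problem by
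a generalized Kakutani theorem. The proof in \cite{dn}, the only one known to us
for \eqref{main}, follows the same route. It combines the fixed point theorem
of \cite{bk} with a measurable selection lemma and a weak-star closedness lemma
from \cite{gs,hns}. For the semilinear equation it needs separate theorems on
solvability, $L^1$-stability and H\"older regularity, the last with constants traced
through the Harnack theory of Aronson and Serrin \cite{as}. Later, Dudziuk
\cite{du} used the Schauder theorem for a related model, but with averaged
measurements, single-valued Lipschitz feedback and globally Lipschitz $f$.

None of these results is used below. The proof rests on two observations.
\begin{enumerate}[1)]
\item Cutting the Duhamel integral at time $t-\varepsilon$ shows that the state
is continuous and depends continuously on the control \emph{in the supremum norm}.
The point measurements then need no further attention.
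\item The state does not depend on future values of the control. Hence, if the
measurements are read at discrete times only, the loop is closed by a finite
recursion. Since the values of $W_j$ are intervals, Fatou's lemma suffices to
pass to the limit.
\end{enumerate}
The individual devices are classical. The recursion is the Euler polygon method for
differential inclusions (see Filippov \cite[\S7]{fi}, and \cite{do} for Hilbert
spaces), familiar in control theory as sample-and-hold feedback \cite{ks}. The
reaction term is handled by Bielecki's weighted norm and Stampacchia's truncation
argument. What is contributed here is their combination into a short proof for
\eqref{main}.

The paper is arranged as follows. Section~\ref{sec:def} contains the assumptions
and the theorem, Section~\ref{sec:con} the sampled control system, and
Section~\ref{sec:proof} the proof. The Appendix states the linear facts that we quote
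and settles two points in the wording of the assumptions in \cite{dn}.

\section{Definition of solutions and the existence theorem}\label{sec:def}

Let $K=C([0,T];\R^m)$ and, for $R>0$,
\[
M_R=\bigl\{\kappa\in W^{1,\infty}(0,T;\R^m):\
\norm{\kappa_j}_{W^{1,\infty}(0,T)}\le R,\ j=1,\dots,m\bigr\}.
\]
This set carries the topology of $K$, in which it is compact (Arzel\`a-Ascoli).
Let $X$ be the Banach space of bounded continuous functions on $Q_T$ with the
supremum norm $\norm{\cdot}_\infty$. We abbreviate
\[
g_\kappa(x,t)=g(x,t;\kappa(t)),\qquad
u(x^*,t)=\bigl(u(x_1^*,t),\dots,u(x_n^*,t)\bigr),
\]
and write $\norm{\cdot}_{q,p}$ for the norm of $L^q(0,T;L^p(\Omega))$.
The assumptions are numbered as in \cite{dn}:
\begin{enumerate}[(I)]
\item $\Omega\subset\R^d$ is a bounded domain of class $C^1$.
\item $x_1^*,\dots,x_n^*\in\Omega$.
\item $f$ is locally Lipschitz and $f(s)s\le c_1+c_2s^2$ on $\R$, where $c_1,c_2>0$.
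\item For $(t,r)\in[0,T]\times\R^n$, the set $W_j(t,r)$ is a nonempty closed
interval, possibly a point, contained in a fixed interval $[-C_j,C_j]$. Each $W_j$ is
upper semicontinuous: an open set containing $W_j(t,r)$ contains $W_j(t',r')$ for all
$(t',r')$ near $(t,r)$.
\item $S=\max_j\bigl\{|a_j|+C_j+(|a_j|+2C_j)/\beta_j\bigr\}$, and the reals
$p>1$, $q\ge2$ satisfy
\[
\theta:=1-\frac1q-\frac d{2p}>0 .
\]
\item
\begin{enumerate}[a)]
\item $g_\kappa\in L^2(0,T;L^\infty(\Omega))$ for all $\kappa\in K$,
\item $\kappa\mapsto g_\kappa$ is continuous from $M_S$ to $L^1(Q_T)$,
\item $\norm{g_\kappa}_{q,p}\le c_4$ for all $\kappa\in M_S$.
\end{enumerate}
\item $u_0\in L^\infty(\Omega)$.
\item $\beta_j>0$ and $a_j\in\R$.
\end{enumerate}

\begin{remark}
In \cite{dn} it is also required that $f(0)=0$ and that the map in (VIb) be Lipschitz.
We need neither. The constant $S$ is printed there with $2$ in place of $2C_j$. This
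is a misprint: the computation from which $S$ is taken, in
\cite[Subsection~4.1]{dn}, gives $2C_j$. The printed version is examined in the Appendix.
\end{remark}

For a fixed control, the state is governed by
\begin{equation}\label{state}
u_t-\Delta u=f(u)+g_\kappa,\qquad \partial u/\partial n=0,\qquad u(0)=u_0 .
\end{equation}
Put $\mathcal V=\{u\in L^2(0,T;H^1(\Omega)):u'\in L^2(0,T;H^1(\Omega)^*)\}$, a
subspace of $C([0,T];L^2(\Omega))$. Below, $(\cdot,\cdot)$ is the scalar product of
$L^2(\Omega)$ and $\langle\cdot,\cdot\rangle$ is the duality of $H^1(\Omega)^*$
and $H^1(\Omega)$.

\begin{definition}\label{def:weak}
A weak solution of \eqref{state} is a function $u\in\mathcal V$ with $u(0)=u_0$ and
\[
\int_0^T\langle u',\phi\rangle+(\nabla u,\nabla\phi)\,dt
=\int_0^T(f(u)+g_\kappa,\phi)\,dt\qquad\text{for all }\phi\in L^2(0,T;H^1(\Omega)).
\]
The same term is used for other right-hand sides and initial values.
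\end{definition}

Everything we need about \eqref{state} is contained in the next statement, which is
proved in Subsections \ref{sub:lin} and \ref{sub:non}.

\begin{proposition}\label{prop:state}
Assume {\rm(I)--(VIII)}. For each $\kappa\in M_S$, problem \eqref{state} has a unique
weak solution $u_\kappa$, and $u_\kappa\in X$. Moreover:
\begin{enumerate}[a)]
\item the map $\kappa\mapsto u_\kappa$ is continuous from $M_S$ to $X$;
\item if $\kappa,\lambda\in M_S$ agree on $[0,\tau]$, where $0<\tau<T$, then
$u_\kappa=u_\lambda$ on $\Omega\times(0,\tau]$.
\end{enumerate}
\end{proposition}

\begin{definition}\label{def:sol}
A solution of \eqref{main} is a pair $(u,\kappa)\in C(Q_T)\times AC([0,T];\R^m)$ such
that $u$ is a weak solution of \eqref{state} and, for $j=1,\dots,m$,
\[
\kappa_j(0)=a_j,\qquad
\beta_j\dot\kappa_j(t)+\kappa_j(t)\in W_j(t,u(x^*,t))\quad\text{for a.e. }t\in(0,T).
\]
\end{definition}

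This is the notion of solution in \cite[Definition~2.3]{dn}. The main result can now be stated.

\begin{theorem}[Dudziuk and Niezg\'odka]\label{thm:main}
Under assumptions {\rm(I)--(VIII)}, system \eqref{main} has a solution
$(u,\kappa)$, with $u\in X$ and $\kappa\in M_S$.
\end{theorem}

\section{Construction of the sampled control system}\label{sec:con}

Call a measurable function $v:[0,T)\to\R^m$ an \emph{input} if $|v_j|\le C_j$ for all $j$.
An input generates the control
\begin{equation}\label{ode}
\kappa_j(t)=e^{-t/\beta_j}a_j+\frac1{\beta_j}\int_0^te^{-(t-s)/\beta_j}v_j(s)\,ds,
\end{equation}
which solves $\beta_j\dot\kappa_j+\kappa_j=v_j$, $\kappa_j(0)=a_j$. The formula gives
$|\kappa_j|\le|a_j|+C_j$, and then the equation gives
$|\dot\kappa_j|\le(|a_j|+2C_j)/\beta_j$. Thus $\kappa\in M_S$.

Fix $N\ge2$ and put $t_i=iT/N$. We construct a piecewise constant input $v^N$, with
control $\kappa^N$ and state $u^N=u_{\kappa^N}$, such that $v^N=0$ on $[0,t_1)$ and
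\begin{equation}\label{hold}
v_j^N(t)=\max W_j\bigl(t_i,u^N(x^*,t_i)\bigr)
\qquad\text{for }t\in[t_i,t_{i+1}),\quad 1\le i\le N-1 .
\end{equation}
Suppose that $v^N$ is known on $[0,t_i)$. By \eqref{ode} and
Proposition~\ref{prop:state}\,b), all inputs which continue it yield the same control
on $[0,t_i]$ and the same state at time $t_i$. So the right-hand side of \eqref{hold}
is already determined, and it defines $v^N$ on $[t_i,t_{i+1})$, with $|v_j^N|\le C_j$.
After $N-1$ steps the construction is complete. No measurement is taken at $t=0$, where
the state need not have point values.

\section{The proof of the existence theorem}\label{sec:proof}

We prove Proposition~\ref{prop:state}, starting with the linear equation, and then let
$N\to\infty$ in \eqref{hold}.

\subsection{The linear equation}\label{sub:lin}

The Neumann heat kernel $\Gamma(t,x,y)$ of $\Omega$ is continuous on
$(0,T]\times\Omega\times\Omega$ and, for some $c\ge1$, satisfies there
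\begin{equation}\label{kernel}
0\le\Gamma(t,x,y)\le c\,t^{-d/2},\qquad\int_\Omega\Gamma(t,x,y)\,dy=1 .
\end{equation}
The weak solution of the linear Neumann problem with initial value $u_0$ and source
$h\in L^2(Q_T)$ is $Eu_0+Dh$, where
\begin{equation}\label{duhamel}
\begin{split}
Eu_0(x,t)&=\int_\Omega\Gamma(t,x,y)u_0(y)\,dy,\\
Dh(x,t)&=\int_0^t\!\!\int_\Omega\Gamma(t-s,x,y)h(y,s)\,dy\,ds
\end{split}
\end{equation}
(see Theorem~\ref{thm:lin}). By \eqref{kernel} and dominated convergence, $Eu_0\in X$.

\begin{lemma}\label{lem:cut}
If $h\in L^q(0,T;L^p(\Omega))$, then $Dh\in X$ and, for all $\varepsilon\in(0,T]$,
\begin{equation}\label{cut}
\norm{Dh}_\infty\le c\,\varepsilon^{-d/2}\norm{h}_{L^1(Q_T)}
+c'\varepsilon^{\theta}\norm{h}_{q,p},
\end{equation}
where $c'$ does not depend on $h$ or $\varepsilon$.
\end{lemma}

\begin{proof}
Let $D_\varepsilon h$ be the part of the integral $Dh$ in which $s<t-\varepsilon$.
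In this part the kernel is at most $c\,\varepsilon^{-d/2}$. Hence $|D_\varepsilon h|$ is
bounded by the first term on the right of \eqref{cut}, and $D_\varepsilon h$ is
continuous by dominated convergence. Jensen's inequality and \eqref{kernel} give
\[
\int_\Omega\Gamma(t-s,x,y)|h(y,s)|\,dy\le c\,(t-s)^{-d/(2p)}\norm{h(s)}_{L^p(\Omega)} .
\]
Let $q'=q/(q-1)$. Since $1-dq'/(2p)=\theta q'>0$, H\"older's inequality in $s$ yields
\[
|Dh-D_\varepsilon h|\le
c\Bigl(\int_0^\varepsilon\sigma^{-dq'/(2p)}\,d\sigma\Bigr)^{1/q'}\norm{h}_{q,p}
=c'\varepsilon^\theta\norm{h}_{q,p}
\]
everywhere on $Q_T$. This proves \eqref{cut}. It also shows that $Dh$ is the uniform
limit of the functions $D_\varepsilon h\in X$.
\end{proof}

For $\kappa\in M_S$ put $z_\kappa=Eu_0+Dg_\kappa$. By (VIa), this is the weak solution of
\eqref{state} with $f=0$. By the lemma and (VIc), $z_\kappa\in X$ and
$\norm{z_\kappa}_\infty\le B$ with $B$ independent of $\kappa$. Furthermore,
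\[
\norm{z_\lambda-z_\kappa}_\infty\le
c\,\varepsilon^{-d/2}\norm{g_\lambda-g_\kappa}_{L^1(Q_T)}+2c'c_4\,\varepsilon^\theta
\qquad(\kappa,\lambda\in M_S).
\]
Let $\lambda\to\kappa$, use (VIb), and then let $\varepsilon\to0$. It follows that
$\kappa\mapsto z_\kappa$ is continuous from $M_S$ to $X$.

\subsection{The reaction term}\label{sub:non}

\begin{proof}[Proof of Proposition~\ref{prop:state}]
Set
\[
b=c_1+c_2,\qquad\psi(t)=(B+1)e^{2bt},\qquad L=B+\psi(T).
\]
Let $F$ equal $f$ on $[-L,L]$ and be constant on each of $(-\infty,-L]$ and $[L,\infty)$.
Then $F$ is bounded and has a global Lipschitz constant $\ell>0$. By (III), and since $L\ge1$,
\begin{equation}\label{sign}
F(s)s\le bs^2\quad\text{and}\quad f(s)s\le bs^2\qquad\text{for }|s|\ge1 .
\end{equation}

\emph{The truncated equation.} On $X$ use the equivalent norm
$\norm{h}_*=\sup_{Q_T}e^{-2\ell t}|h(x,t)|$. By \eqref{kernel},
$\norm{Dh}_*\le\norm{h}_*/(2\ell)$. So the map $u\mapsto z_\kappa+D(F(u))$, which takes
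$X$ into $X$ by Lemma~\ref{lem:cut}, is a contraction with constant $1/2$.
Let $u_\kappa$ be its fixed point. Then
\[
\norm{u_\kappa-u_\lambda}_*\le2\norm{z_\kappa-z_\lambda}_*,
\]
which gives a). If $\kappa=\lambda$ on $[0,\tau]$, then by \eqref{duhamel} the two
sequences of Picard iterates starting from $0$ agree on $\Omega\times(0,\tau]$.
This gives b).

\emph{Removal of the truncation.} Write $u=u_\kappa$. The function
$w=u-z_\kappa=D(F(u))$ is the weak solution of $w_t-\Delta w=F(u)$, $w(0)=0$.
Put $\phi=(w-\psi)^+$, so that $\phi(0)=0$. Where $\phi>0$ we have $w>B+1$, hence
$1<u<2w$, and \eqref{sign} gives
\[
F(u)-\psi'\le2bw-2b\psi=2b\phi .
\]
Test the equation for $w-\psi$ with $\phi\mathbf 1_{(0,t)}$ and use
Theorem~\ref{thm:lin}\,c). We obtain
\[
\frac12\norm{\phi(t)}_{L^2(\Omega)}^2+\int_0^t\norm{\nabla\phi}_{L^2(\Omega)}^2\,ds
=\int_0^t(F(u)-\psi',\phi)\,ds\le2b\int_0^t\norm{\phi}_{L^2(\Omega)}^2\,ds .
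\]
By Gronwall's inequality $\phi=0$, that is, $w\le\psi$. The same argument with
$(-w-\psi)^+$ gives $w\ge-\psi$. Thus $|u|\le B+\psi\le L$, so $F(u)=f(u)$ and $u$ is a
weak solution of \eqref{state}.

By \eqref{sign}, this estimate applies also to any weak solution of \eqref{state}, with
$f$ in place of $F$. Such a solution therefore satisfies $u=z_\kappa+D(F(u))\in X$ and
equals $u_\kappa$.
\end{proof}

\subsection{Conclusion of the proof}\label{sub:lim}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $v^N,\kappa^N,u^N$ from Section~\ref{sec:con}. Since $M_S$ is compact, we may
restrict $N$ to a subsequence along which $\kappa^N\to\kappa\in M_S$ uniformly. Then
$\kappa_j(0)=a_j$, and $u^N\to u:=u_\kappa$ uniformly on $Q_T$ by
Proposition~\ref{prop:state}\,a). Only the inclusions remain to be checked. Fix $j$ and put
\[
v_j=\beta_j\dot\kappa_j+\kappa_j,\qquad
\underline v=\liminf_Nv_j^N,\qquad\overline v=\limsup_Nv_j^N .
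\]

Let $t\in(0,T)$, and let $\tau_N$ be the last sampling time not exceeding $t$. Then
$\tau_N\to t$. In particular $\tau_N>0$ for large $N$, and
$u^N(x^*,\tau_N)\to u(x^*,t)$. By \eqref{hold} and upper semicontinuity, the distance
from $v_j^N(t)$ to the closed set $W_j(t,u(x^*,t))$ tends to zero. So this set contains
$\underline v(t)$ and $\overline v(t)$. Since it is an interval,
\begin{equation}\label{interval}
[\underline v(t),\overline v(t)]\subset W_j(t,u(x^*,t)).
\end{equation}
On the other hand, for $0\le s<t\le T$,
\[
\int_s^tv_j^N=\beta_j\bigl(\kappa_j^N(t)-\kappa_j^N(s)\bigr)+\int_s^t\kappa_j^N
\ \longrightarrow\ \int_s^tv_j .
\]
As $|v_j^N|\le C_j$, Fatou's lemma gives
$\int_s^t\underline v\le\int_s^tv_j\le\int_s^t\overline v$. The interval $(s,t)$ is
arbitrary, so $\underline v\le v_j\le\overline v$ almost everywhere. By \eqref{interval},
$v_j(t)\in W_j(t,u(x^*,t))$ for a.e.\ $t$.
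\end{proof}

\section{Appendix}

We first record the classical facts quoted in Section~\ref{sec:proof}.

\begin{theorem}\label{thm:lin}
Let $\Omega\subset\R^d$ be a bounded Lipschitz domain and let $0<T<\infty$.
\begin{enumerate}[a)]
\item The heat semigroup of the Neumann Laplacian on $\Omega$ has a kernel
$\Gamma\in C^\infty((0,\infty)\times\Omega\times\Omega)$, which satisfies
\eqref{kernel} for $0<t\le T$ with $c=c(\Omega,T)$.
\item For $u_0\in L^2(\Omega)$ and $h\in L^2(Q_T)$, the problem $z_t-\Delta z=h$,
$\partial z/\partial n=0$, $z(0)=u_0$ has exactly one weak solution. It is
$z=Eu_0+Dh$, with $E$ and $D$ as in \eqref{duhamel}.
\item For $w\in\mathcal V$ and $t\in[0,T]$,
\[
2\int_0^t\langle w',w^+\rangle\,ds
=\norm{w^+(t)}_{L^2(\Omega)}^2-\norm{w^+(0)}_{L^2(\Omega)}^2 .
\]
\end{enumerate}
\end{theorem}

For a), see the monograph \cite{da}, or \cite[estimate (1) and Theorem~1.1]{cko}.
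Part b) is Lions' theorem together with Duhamel's formula
\cite[Chapters XVII and XVIII]{dl}. Part c) is the usual chain rule behind the weak
maximum principle; see \cite{wa}.

The rest of this section plays no part in the proof of Theorem~\ref{thm:main}. It concerns
the wording of assumption (V) in \cite{dn}, where $S$ is printed as
\[
S_0=\max_j\bigl\{|a_j|+C_j+(|a_j|+2)/\beta_j\bigr\}
\]
and where $q=2$, $p=d$ is named as an admissible pair, although it gives $\theta=0$.

If all $C_j\le1$, as for the relay law of \cite[Section~3]{dn}, then
$M_S\subset M_{S_0}$ and Theorem~\ref{thm:main} covers the printed constant.
In general the constant has to be corrected.

\begin{proposition}
There are data which satisfy the assumptions of \cite{dn} with the constant $S_0$ and
for which \eqref{main} has no solution.
\end{proposition}

\begin{proof}
Take any $\Omega$ and $x_1^*$ as in (I), (II). Let $m=n=1$, $T=1/10$, $f=0$, $u_0=0$,
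$a_1=0$, $\beta_1=1/2$ and $C_1=10$, so that $S_0=14$. Put $\gamma(t)=10(1-e^{-2t})$ and
\[
W_1(t,r)=\{10-\min(|r|,1)\},\qquad
g(x,t;\xi)=\begin{cases}1&\text{if }\xi=\gamma(t),\\0&\text{otherwise.}\end{cases}
\]
For $\kappa\in K$ we have $g_\kappa(x,t)=\mathbf 1_A(t)$, where $A=\{t:\kappa(t)=\gamma(t)\}$
is closed. Thus (VIa) holds. If $\kappa\in M_{14}$, then $A$ has at most one point, because
$\dot\gamma>16$ on $[0,T]$. So $g_\kappa=0$ a.e., and the other conditions on $g$
hold trivially on $M_{14}$.

Suppose that $(u,\kappa)$ is a solution. By uniqueness for the linear equation,
$u(x,t)=y(t):=|A\cap[0,t]|<1$. Consequently
\[
\gamma(t)-\kappa(t)=2\int_0^te^{-2(t-s)}y(s)\,ds ,
\]
and $t\in A$ if and only if $y$ vanishes on $[0,t]$. Hence $A=[0,\tau]$ for some $\tau$,
and $\tau=y(\tau)=0$. But then $y\equiv0$ and $A=[0,T]$, a contradiction.
\end{proof}

The choice of exponents, in contrast, is immaterial. This follows from a gluing argument
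of the kind used for automatic boundedness of superposition operators (cf.\ \cite{az}).

\begin{proposition}\label{prop:auto}
If {\rm(VIa)} holds, then $\sup_{\kappa\in M_R}\norm{g_\kappa}_{2,\infty}<\infty$ for
every $R>0$.
\end{proposition}

\begin{proof}
Otherwise there is a convergent sequence $\kappa^i\to\kappa$ in $M_R$ for which the
integrable functions $G_i(t)=\norm{g_{\kappa^i}(t)}_{L^\infty(\Omega)}^2$ satisfy
$\int_0^TG_i\to\infty$. By compactness of $[0,T]$, there is a point $\tau$ such that
$\sup_i\int_UG_i=\infty$ for every neighbourhood $U$ of $\tau$ in $[0,T]$.

We choose indices $i_1<i_2<\cdots$ and disjoint compact sets
$A_l\subset\{t\in[0,T]:0<|t-\tau|<1/l\}$ with $\int_{A_l}G_{i_l}\ge1$. At step $l$, take
a neighbourhood $U\subset(\tau-1/l,\tau+1/l)$ which misses the earlier sets, then
$i_l>i_{l-1}$ with $\int_UG_{i_l}>1$, and then a sufficiently large compact subset $A_l$ of
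$U\setminus\{\tau\}$.

The function equal to $\kappa^{i_l}$ on $A_l$ and to $\kappa(\tau)$ at $\tau$ is continuous
on the compact set $\{\tau\}\cup\bigcup_lA_l$. Extend it to some $\lambda\in K$. Then
$\norm{g_\lambda}_{2,\infty}^2\ge\sum_l\int_{A_l}G_{i_l}=\infty$, contrary to (VIa).
\end{proof}

\begin{remark}
By Proposition~\ref{prop:auto}, (VIa) implies (VIc) for $q=2$, $p=d+1$, and this pair has
$\theta>0$. So Theorem~\ref{thm:main} remains true if (VIc) is assumed with $q=2$, $p=d$, or
is omitted. If $g(x,t;\cdot)$ is continuous for a.e.\ $(x,t)$, then (VIa) implies (VIb) as
well, since a sequence which is bounded in $L^2(Q_T)$ and converges a.e.\ converges in
$L^1(Q_T)$. For such $g$ the theorem therefore holds also with the printed constant $S_0$.
\end{remark}

\section{Concluding remarks}

The parabolic equation enters Section~\ref{sec:con} and Subsection~\ref{sub:lim} only
through Proposition~\ref{prop:state}. These two parts of the proof thus apply unchanged to any
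process whose state map $M_S\to X$ has properties a) and b).

The proof also gives an approximation statement. Under (I)--(VIII), every subsequence of
the sampled trajectories $(u^N,\kappa^N)$ has a further subsequence which converges
uniformly to a solution of \eqref{main}. Whenever the solution is unique, the whole
sequence converges to it.

\end{document}
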